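\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\VR}{\mathcal{V}_{\RR}}
\newcommand{\jac}{\operatorname{jac}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sO}{\widetilde{O}}

\title{One Block Quantifier Elimination for Generic\\ Systems of Equations: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
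\maketitle

\begin{abstract}
Consider $s$ generic polynomials with rational coefficients and degree at most $D$, in $n$ quantified variables and $t\ge1$ parameters. Le and Safey El Din showed that a probabilistic algorithm can describe a dense subset of the interior of the projection of their real zero set, by polynomials of degree at most $\cD=2(n+s)D^s(D-1)^{n-s+1}\binom ns$, in $\sO\big((n-s+1)\,8^t\,\cD^{3t+2}\binom{t+\cD}{t}\big)$ arithmetic operations.

We give a more elementary proof, which uses neither Gr\"obner bases nor the theory of polar varieties. It works with one Hermite matrix, attached to the critical points of a distance function. The degree bound comes from B\'ezout's bound, one determinant and Liouville's theorem. Beyond basic arithmetic, the algorithm needs only a solver for square systems without parameters and univariate sign determination.
\end{abstract}

\section{Introduction}

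\paragraph{Problem statement.}
Take $f=(f_1,\dots,f_s)$ in $\QQ[x,y]$, of total degree at most $D$, where $x=(x_1,\dots,x_n)$ are the quantified variables and $y=(y_1,\dots,y_t)$, $t\ge1$, are the parameters. Write $\VR=V(f)\cap\RR^{n+t}$ and $\pi(x,y)=y$. The task is to eliminate the quantifier from
\[\exists x\in\RR^n\quad f_1(x,y)=\dots=f_s(x,y)=0\]
in the following relaxed sense. We want a disjunction $\Phi$ of conjunctions of polynomial constraints in $y$ whose solution set $Z(\Phi)\subset\RR^t$ is a dense subset of the interior of $\pi(\VR)$.

\begin{example}\label{ex:toy}
For $f=x^2-y$ the projection is $\{y\ge0\}$, and $y>0$ is an acceptable answer.
\end{example}

We suppose throughout that $1\le s\le n$ and $D\ge2$. In the remaining cases there is nothing to compute for generic $f$: the answer is \emph{false} if $s>n$, and \emph{true} if $s\le n$ and $D=1$.

\paragraph{Prior works.}
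Exact elimination of one block of quantifiers has singly exponential complexity \cite{Ren92,BPR96}, with unspecified constants in the exponents. For the relaxed problem and generic input, Le and Safey El Din \cite[Theorem 1]{LS21} obtained explicit bounds. They reduce the problem to $n-s+1$ sections of polar varieties \cite{SS03}, for which they establish Noether position and radicality over $\QQ(y)$. Each section is passed to their real root classification algorithm \cite{LS22}, which builds a parametric Hermite matrix from a Gr\"obner basis and then samples the parameter space. Their degree bound rests on the Cohen--Macaulay property of determinantal rings, the degree formula of \cite{NR09} and the regularity bound of \cite{Spa14}.

We know of no other proof of that theorem. Later work treats systems with generically finite fibers, either with inequalities \cite{GS24} or, at a higher cost, without assumptions on a Gr\"obner basis \cite{Cor26}.

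Our tools have well-known origins. Testing emptiness with a nearest point is Seidenberg's idea \cite{Sei54}, and Lemma~\ref{lem:nearest} is the usual argument for a generic center \cite[\S6]{Mil63}. Bihomogeneous bounds for Lagrange systems appear in \cite{ST06}. Real roots are counted by Hermite's form \cite{PRS93}, which Weispfenning \cite{Wei98} used with parameters, together with Descartes' rule. From \cite{LS21,LS22} we keep the idea of writing this form in a basis of low degree on a finite critical set. Evaluation and interpolation of parametric data is used in \cite{LS22,Cor26}. The determinant of Lemma~\ref{lem:sep} is a variant of the classical Bezoutian \cite{BCRS96}, and the growth argument of Lemma~\ref{lem:trace} is standard in complex analysis (compare \cite{Rud68}). Our enumeration of sign conditions follows the general pattern of \cite{BPR96,JPS10,LS22}.

\paragraph{Main results.}
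Call a sequence of polynomials \emph{smooth} if their gradients are linearly independent at every complex common zero. Let $h_i$ be the homogeneous part of degree $D$ of $f_i(x,0)$. We need only two properties of the input.

\begin{assumption}\label{A}
The sequence $f$ is smooth in the variables $(x,y)$.
\end{assumption}

\begin{assumption}\label{B}
At every common zero $\xi\in\CC^n\setminus\{0\}$ of $h_1,\dots,h_s$, the vectors $\xi,\nabla h_1(\xi),\dots,\nabla h_s(\xi)$ are linearly independent.
\end{assumption}

Set
\[\delta=D^s(D-1)^{n-s}\binom ns,\qquad r=(n+s)(D-1),\qquad \cD=2r\delta .\]

\begin{theorem}\label{thm:main}
Assumptions \ref{A} and \ref{B} hold on a non-empty Zariski open subset $\mathscr F$ of $\CC[x,y]_{\le D}^s$. There is a probabilistic algorithm which takes any $f\in\mathscr F$ with rational coefficients and, when it succeeds, returns a formula $\Phi$ such that $Z(\Phi)$ is a dense subset of the interior of $\pi(\VR)$. The formula is a disjunction of conjunctions of strict sign conditions on polynomials in $\QQ[y]$ of degree at most
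\[\cD=2(n+s)\,D^s(D-1)^{n-s+1}\binom ns,\]
and it is obtained with
\[\sO\Big(8^t\,\cD^{3t+2}\binom{t+\cD}{t}\Big)\]
arithmetic operations in $\QQ$.
\end{theorem}

This is \cite[Theorem 1]{LS21}, without the factor $n-s+1$ in the cost. As usual, $\sO$ hides polylogarithmic factors and sign tests count as operations.

The proof follows the factorization $\cD=2r\delta$. On a generic fiber of $\pi$, the squared distance to a generic point has $N\le\delta$ critical points. Polynomials of degree at most $r$ interpolate all functions on these points. Summing a polynomial over them gives a polynomial in $y$ of no larger degree. So Hermite's form has an $N\times N$ matrix with entries of degree at most $2r$, and the coefficients of its characteristic polynomial have degree at most $2r\delta$. Their signs decide whether the fiber has a real point. A second use of the distance function lists the signs that occur.

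No result of \cite{LS21} or \cite{LS22} is used. The paper \cite{LS21} also proves its algorithm correct on some non-generic inputs, without a complexity bound, and reports on an implementation. We do not address these two points.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} states the results that we quote. Section~\ref{sec:roots} studies the critical points, first without and then with parameters. The algorithm and its correctness are in Section~\ref{sec:algo}, and the operation count is in Section~\ref{sec:cost}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Genericity.}
A statement holds for \emph{generic} values if it holds outside a proper algebraic subset. A Zariski dense constructible subset of $\CC^k$ contains a non-empty Zariski open set. By \emph{Sard's theorem}, a generic point of $\CC^k$ is a regular value of a given polynomial map from a smooth variety to $\CC^k$. By \emph{Bertini's theorem}, generic hypersurfaces of degree $D$ meet a given smooth projective variety transversally.

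\paragraph{Descartes' rule.}
If a real univariate polynomial has only real roots, the number of its positive roots, with multiplicity, is the number $\Var$ of sign changes in its sequence of non-zero coefficients. This applies to the characteristic polynomial of a real symmetric matrix.

\paragraph{Solving square systems.}
Take $M$ equations over $\QQ$ in two blocks of $n_1,n_2\ge1$ unknowns, with $M=n_1+n_2$. Suppose they have bidegrees at most $(d_i,e_i)$ and are evaluated by a straight-line program of length $L$. A solution is \emph{nonsingular} if the Jacobian matrix is invertible there. In
\[\prod_{i=1}^M(\theta_0+d_i\theta_1+e_i\theta_2)\ \bmod\ \langle\theta_0^2,\theta_1^{n_1+1},\theta_2^{n_2+1}\rangle,\]
let $\beta$ be the coefficient of $\theta_1^{n_1}\theta_2^{n_2}$ and let $\beta'\ge\beta$ be the sum of all coefficients.

There are at most $\beta$ nonsingular complex solutions (B\'ezout's bound, \cite[Proposition 3]{SS18}). The algorithm of \cite[Proposition 5]{SS18}, called \textsf{Solve} below, takes
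\begin{equation}\label{eq:solve}
\sO\Big(\beta\beta'\big(L+\textstyle\sum_i(d_i+e_i)+M^2\big)M\Big)
\end{equation}
operations. With probability at least $7/8$ it returns a squarefree $q\in\QQ[T]$ and $v\in(\QQ[T]/\langle q\rangle)^M$ such that $v$ maps the roots of $q$ bijectively to the nonsingular solutions, real roots corresponding to real solutions. (We have inverted modulo $q$ the denominator $q'$ used in \cite{SS18}.) Otherwise it fails or returns a $q$ of smaller degree. Repeating it and keeping an answer of largest degree makes all our calls correct with high probability, for a logarithmic factor in the cost.

\paragraph{Univariate sign determination.}
Given $q\ne0$ and $m$ further polynomials in $\QQ[T]$, all of degree at most $K$, the sign vectors of the latter at the real roots of $q$ can be listed in $O(mK^2\log^3K)$ operations \cite[Corollary 1]{Per11}.

\section{Real root finding by nearest points}\label{sec:roots}

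\subsection{The Lagrange system}

For $g=(g_1,\dots,g_k)$ in $\CC[x]$, $k\ge0$, and $a\in\CC^n$, let $\cL(g,a)$ be the square system
\[g(x)=0,\qquad x-a+\jac(g)(x)^{\mathsf T}\lambda=0\]
in the unknowns $(x,\lambda)\in\CC^{n+k}$. In the next lemma the number of variables is arbitrary.

\begin{lemma}\label{lem:nearest}
Let $g$ be smooth.
\begin{enumerate}
\item[(i)] For generic $a$, every solution of $\cL(g,a)$ is nonsingular.
\item[(ii)] If $g$ and $a$ are real, every local minimizer of the distance to $a$ on $V(g)\cap\RR^n$ extends to a real solution of $\cL(g,a)$. In particular, there is a real solution whenever $V(g)\cap\RR^n\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variety $V(g)\times\CC^k$ is empty or smooth of dimension $n$. Its tangent space is the kernel of the first $k$ rows of the Jacobian matrix of $\cL(g,a)$. The other rows form the differential of $\psi(x,\lambda)=x+\jac(g)(x)^{\mathsf T}\lambda$. So all solutions are nonsingular when $a$ is a regular value of $\psi$ on this variety, and Sard's theorem gives (i). Part (ii) is the Lagrange multiplier rule, together with the fact that a non-empty closed set has a point nearest to $a$.
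\end{proof}

\subsection{The Lagrange system with parameters}

Until the end of Section~\ref{sec:algo}, $f$ has rational coefficients and satisfies Assumptions \ref{A} and \ref{B}. We write $f_\eta=f(\cdot,\eta)$.

\begin{lemma}\label{lem:U}
For generic $a$, there are an integer $N\le\delta$ and a non-empty Zariski open set $U\subset\CC^t$ such that, for all $\eta\in U$, the sequence $f_\eta$ is smooth and $\cL(f_\eta,a)$ has exactly $N$ solutions, all nonsingular.
\end{lemma}

\begin{proof}
By Assumption \ref{A} and Sard's theorem for $\pi:V(f)\to\CC^t$, the sequence $f_\eta$ is smooth for generic $\eta$. Consider the pairs $(\eta,a)$ for which $f_\eta$ is smooth and $\cL(f_\eta,a)$ has only nonsingular solutions. They form a constructible set, which is dense by Lemma~\ref{lem:nearest}(i). In the blocks $x$ and $\lambda$, the system has $s$ equations of bidegree at most $(D,0)$ and $n$ of bidegree at most $(D-1,1)$, so $\beta=\delta$. Split the set of pairs into $\delta+1$ constructible pieces according to the number of solutions. One piece contains a non-empty Zariski open set $\Omega$. Take $U=\{\eta:(\eta,a)\in\Omega\}$.
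\end{proof}

Fix such an $a\in\QQ^n$. For $\eta\in U$, let $C_\eta\subset V(f_\eta)$ be the set of $x$-parts of the solutions of $\cL(f_\eta,a)$. By Lemma~\ref{lem:nearest}(ii), for real $\eta\in U$,
\begin{equation}\label{eq:real}
\eta\in\pi(\VR)\iff C_\eta\text{ contains a real point.}
\end{equation}

\begin{lemma}\label{lem:sep}
For $\eta\in U$, the set $C_\eta$ has $N$ points, and every function $C_\eta\to\CC$ is the restriction of a polynomial of degree at most $r$.
\end{lemma}

\begin{proof}
Let $J=\jac(f_\eta)$ and let $(\xi,\mu)$ be a solution. The vectors $f_\eta(x)$ and $x-a+J(x)^{\mathsf T}\mu$ have degree at most $D$ and vanish at $\xi$. They can therefore be written $A(x)(x-\xi)$ and $B(x)(x-\xi)$, where the matrices $A$ and $B$ have entries of degree at most $D-1$. Then
\[
\begin{pmatrix}f_\eta(x)\\ x-a+J(x)^{\mathsf T}\lambda\end{pmatrix}
=P(x)\begin{pmatrix}x-\xi\\ \lambda-\mu\end{pmatrix},
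\qquad
P(x)=\begin{pmatrix}A(x)&0\\ B(x)&J(x)^{\mathsf T}\end{pmatrix}.
\]
The polynomial $\det P$ depends on $x$ alone and has degree at most $(n+s)(D-1)=r$. Differentiating the identity shows that $P(\xi)$ is the Jacobian matrix of the system at $(\xi,\mu)$, so $\det P(\xi)\ne0$. At any other solution $(\xi',\mu')$, the identity gives a non-zero vector in the kernel of $P(\xi')$, so $\det P(\xi')=0$. Thus $\xi'\ne\xi$, and a scalar multiple of $\det P$ is the indicator function of $\xi$ on $C_\eta$.
\end{proof}

\begin{lemma}\label{lem:trace}
\leavevmode
\begin{enumerate}
\item[(i)] There is a constant $\kappa$ with $\|\xi\|\le\kappa(1+\|\eta\|)$ for all $\eta\in U$ and $\xi\in C_\eta$, where $\|\cdot\|$ is the Hermitian norm.
\item[(ii)] For every $p\in\QQ[x]$ there is $S_p\in\QQ[y]$, of degree at most $\deg p$, such that $S_p(\eta)=\sum_{\xi\in C_\eta}p(\xi)$ for all $\eta\in U$.
\end{enumerate}
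\end{lemma}

\begin{proof}
If (i) fails, there are $\xi_k\in C_{\eta_k}$ with $\rho_k=\|\xi_k\|\to\infty$ and $\eta_k/\rho_k\to0$. We may assume that $\xi_k/\rho_k\to\xi\ne0$. Then
\[
\frac{f_i(\xi_k,\eta_k)}{\rho_k^{D}}\to h_i(\xi),\qquad
\frac{\nabla_xf_i(\xi_k,\eta_k)}{\rho_k^{D-1}}\to\nabla h_i(\xi),\qquad
\frac{\xi_k-a}{\rho_k}\to\xi .
\]
So all $h_i$ vanish at $\xi$. The vector $\xi_k-a$ and the $s$ gradients $\nabla_xf_i(\xi_k,\eta_k)$ are linearly dependent, and dependence is preserved by scaling and by limits. This contradicts Assumption \ref{B}.

By the implicit function theorem, the $N$ solutions are locally holomorphic functions of $\eta\in U$. The sum in (ii) is thus holomorphic on $U$, and it is $O\big((1+\|\eta\|)^{\deg p}\big)$ by (i). It extends to $\CC^t$ by Riemann's extension theorem, and it is a polynomial of degree at most $\deg p$ by Liouville's theorem. On the Zariski dense set $U\cap\QQ^t$ its values are rational, because there $C_\eta$ is stable under Galois conjugation. By interpolation, its coefficients are rational.
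\end{proof}

\section{One-block QE algorithm}\label{sec:algo}

\subsection{Description}

Given affine linear polynomials $\ell_1,\dots,\ell_N\in\QQ[x]$, define the Hermite matrix $H$ and the polynomials $c_k\in\QQ[y]$ by
\[H=\big(S_{\ell_i^r\ell_j^r}\big)_{1\le i,j\le N},\qquad
\det(T\,\mathrm{Id}-H)=T^N+c_1T^{N-1}+\dots+c_N.\]
The entries of $H$ have degree at most $2r$ by Lemma~\ref{lem:trace}, and $\pm c_k$ is a sum of $k\times k$ minors. Hence
\begin{equation}\label{eq:deg}
\deg c_k\le 2rk\le 2r\delta=\cD .
\end{equation}
Let $\nu=\binom{t+\cD}{t}$. The values of a polynomial of degree at most $\cD$ at $\nu$ generic points determine it, so the $c_k$ can be found by solving systems without parameters.

\begin{algo}\label{algo}
The input is $f$ and the output is $\Phi$.
\begin{enumerate}
\item Draw $a\in\QQ^n$ and $\eta_1,\dots,\eta_\nu\in\QQ^t$ at random. Apply \textsf{Solve} to each $\cL(f_{\eta_j},a)$. This gives $N$. If $N=0$, return \emph{false}.
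\item Draw $\ell_1,\dots,\ell_N$ at random. Compute each $H(\eta_j)$ and its characteristic polynomial.
\item Interpolate $c_1,\dots,c_N$. Let $p_1,\dots,p_m$ be those that are not identically zero, in the same order.
\item Compute the set $\Sigma$ of all $\sigma\in\{\pm1\}^m$ that occur as the sign vector of $(p_1,\dots,p_m)$ at a point of $\RR^t$ (Subsection~\ref{ssec:signs}).
\item Return
\[\Phi=\bigvee_{\substack{\sigma\in\Sigma\\ \Var(1,\sigma_1,\dots,\sigma_m)>N/2}}\ \ \bigwedge_{i=1}^m\ (\sigma_ip_i>0).\]
\end{enumerate}
\end{algo}

A run \emph{succeeds} if all calls to \textsf{Solve} are correct and all random choices are generic. The latter means that each choice avoids a proper algebraic subset determined by $f$ and the earlier choices. It has probability close to $1$ when the coordinates are drawn from a large enough set of positive integers.

\begin{example}
In Example~\ref{ex:toy} we have $r=N=2$ and $C_\eta=\{\pm\sqrt\eta\}$. With $\ell_1=1$ and $\ell_2=1+x$,
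\[H=\begin{pmatrix}2&2+2y\\2+2y&2+12y+2y^2\end{pmatrix},\qquad c_1=-(4+12y+2y^2),\qquad c_2=16y.\]
The output $(c_1<0)\wedge(c_2>0)$ is equivalent to $y>0$.
\end{example}

\subsection{Listing the sign conditions}\label{ssec:signs}

Step 4 is a second application of Lemma~\ref{lem:nearest}. Introduce one new variable $z$, and draw $u\in\QQ_{>0}^m$ and $b\in\QQ^{t+1}$ at random. For $I\subset\{1,\dots,m\}$ and $\tau\in\{\pm1\}^I$, put
\[g_\tau=\big(\tau_i\,z\,p_i(y)-u_i\big)_{i\in I}.\]
For each $\tau$ with $|I|\le t+1$, apply \textsf{Solve} to $\cL(g_\tau,b)$. Substitute the result into $p_1,\dots,p_m$, and list their sign vectors at the real solutions by univariate sign determination. Keep the vectors that have no zero entry.

\begin{lemma}\label{lem:signs}
For generic $u$, and then generic $b$, the vectors kept are exactly the elements of $\Sigma$.
\end{lemma}

\begin{proof}
By Sard's theorem for the finitely many maps $(y,z)\mapsto(\tau_izp_i(y))_{i\in I}$, every $g_\tau$ is smooth for generic $u$, whatever the size of $I$. For generic $b$, all solutions of all $\cL(g_\tau,b)$ are then nonsingular, so \textsf{Solve} misses none.

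A vector that is kept clearly lies in $\Sigma$. Conversely, let $\sigma\in\Sigma$. The closed set
\[X=\{(y,z)\in\RR^{t+1}:\ z\ge0,\ \ \sigma_i\,z\,p_i(y)\ge u_i\ \text{ for all } i\}\]
is non-empty: take $y$ with sign vector $\sigma$ and $z$ large. On $X$ we have $z>0$, and the sign vector is $\sigma$. Let $w$ be a point of $X$ nearest to $b$. Let $I$ be the set of $i$ for which equality holds at $w$, and let $\tau=\sigma|_I$. Since $g_\tau$ is smooth and vanishes at $w$, we have $|I|\le t+1$. The other inequalities are strict at $w$, so the real zeros of $g_\tau$ near $w$ lie in $X$. Thus $w$ is a local minimizer of the distance to $b$ among these zeros. By Lemma~\ref{lem:nearest}(ii) it extends to a real solution of $\cL(g_\tau,b)$, and $\sigma$ is kept.
\end{proof}

\subsection{Correctness of Algorithm~\ref{algo}}

\begin{proposition}\label{prop:correct}
Under Assumptions \ref{A} and \ref{B}, a successful run returns a formula $\Phi$ such that $Z(\Phi)$ is a dense subset of the interior of $\pi(\VR)$.
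\end{proposition}

\begin{proof}
If $N=0$, this interior is empty by \eqref{eq:real}. Assume $N\ge1$. For $\eta\in U$,
\[H(\eta)=E_\eta^{\mathsf T}E_\eta,\qquad E_\eta=\big(\ell_j(\xi)^r\big)_{\xi\in C_\eta,\ 1\le j\le N}.\]
Fix one $\eta_0\in U$. The $r$-th powers of affine linear polynomials span $\CC[x]_{\le r}$. By Lemma~\ref{lem:sep}, some $N$ of them restrict to a basis of the functions on $C_{\eta_0}$. So $\det E_{\eta_0}\ne0$ for generic $\ell_1,\dots,\ell_N$. Then $c_N$ is not the zero polynomial, and $p_m=c_N$.

Let $G$ be the set of $\eta\in U\cap\RR^t$ at which no $p_i$ vanishes. It is dense in $\RR^t$. For $\eta\in G$, the rows of $E_\eta$ are independent linear forms $L_\xi$, and $H(\eta)$ is the matrix of the quadratic form $\sum_\xi L_\xi^2$ on $\RR^N$. A real point $\xi$ contributes the square of a real form. A pair of conjugate points contributes $2(\operatorname{Re}L_\xi)^2-2(\operatorname{Im}L_\xi)^2$. The $N$ real forms that appear are independent, so $H(\eta)$ has
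\[\tfrac12\big(N+\#(C_\eta\cap\RR^n)\big)\]
positive eigenvalues. By Descartes' rule this number is $\Var(1,p_1(\eta),\dots,p_m(\eta))$. With \eqref{eq:real} and Lemma~\ref{lem:signs}, we obtain
\begin{equation}\label{eq:agree}
Z(\Phi)\cap G=\pi(\VR)\cap G .
\end{equation}

The set $Z(\Phi)$ is open, so each $\eta\in Z(\Phi)$ is a limit of points $\eta'\in Z(\Phi)\cap G$. Each $C_{\eta'}$ contains a real point, and these points stay bounded by Lemma~\ref{lem:trace}(i). A subsequence converges to a real zero of $f_\eta$. Hence the open set $Z(\Phi)$ lies in $\pi(\VR)$, and therefore in its interior. It is dense there by \eqref{eq:agree}, because $G$ is dense.
\end{proof}

\section{Complexity analysis}\label{sec:cost}

Rough estimates suffice. From the definitions,
\[n\le\delta,\qquad n\delta\le\cD,\qquad m\le N\le\delta\le\cD/4,\qquad \cD\le\nu\le(2\cD)^t.\]
Also $D+i\le(i+2)(D-1)$ for $D\ge2$, so
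\[\binom{n+D}{n}=\prod_{i=1}^n\frac{D+i}{i}\le\binom{n+2}{2}(D-1)^n\le3n^2\delta.\]

\begin{lemma}\label{lem:cost1}
Steps 1--3 take $\sO(4^t\,\cD^{3t+2}\,\nu)$ operations.
\end{lemma}

\begin{proof}
Fix a node $\eta_j$. The input has at most $s\binom{n+D}{n}\nu$ coefficients, so computing $f_{\eta_j}$ costs $O(\cD^2\nu)$. The system $\cL(f_{\eta_j},a)$ is built from $O(n^2)$ polynomials of degree at most $D$ in $x$, so $L=O(n^4\delta)$. Three monomials of
\[(\theta_0+D\theta_1)^s(\theta_0+(D-1)\theta_1+\theta_2)^n\]
contribute to $\beta'$, namely $\theta_1^n\theta_2^s$, $\theta_0\theta_1^{n-1}\theta_2^s$ and $\theta_0\theta_1^n\theta_2^{s-1}$. Their coefficients are at most $\delta$, $n\delta$ and $(n+1)s\delta$. So $\beta'=O(n^2\delta)$, and \eqref{eq:solve} is $\sO(n^7\delta^3)$, hence $\sO(\cD^5)$.

If \textsf{Solve} returns $(q,v)$, the entries of $H(\eta_j)$ are the traces of the elements $\ell_i(v)^r\ell_k(v)^r$ of $\QQ[T]/\langle q\rangle$. These traces and the characteristic polynomial cost $\sO(\cD^4)$. Interpolation by Gaussian elimination costs $O(\nu^3)$ for all the $c_k$ together. The total is $\sO\big(\nu(\cD^2\nu+\cD^5+\nu^2)\big)$, and each of the three inner terms is at most $4^t\cD^{3t+2}$ because $t\ge1$.
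\end{proof}

\begin{lemma}\label{lem:cost2}
Steps 4--5 take $\sO(8^t\,\cD^{3t+1}\,\nu)$ operations.
\end{lemma}

\begin{proof}
Let $|I|=k\le t+1$. In the blocks $y$ and $(z,\lambda)$, the system $\cL(g_\tau,b)$ has $M=t+1+k$ equations of bidegree at most $(\cD,2)$, and $L=O(t^2\nu)$. A term of $(\theta_0+\cD\theta_1+2\theta_2)^M$ that contributes to $\beta'$ has at most $t$ factors $\cD$. Therefore
\[\beta\le\beta'\le K_k:=4^{t+1+k}\cD^t,\]
and \textsf{Solve} costs $\sO(t^3\nu K_k^2)$. Substitution into the $p_i$ modulo $q$ costs $\sO(m\nu K_k)$, as does writing out the resulting conjunctions. Sign determination costs $\sO(mK_k^2)$. Since $m\le\min(\nu,K_k)$, each $\tau$ costs $\sO(t^3\nu K_k^2)$ in all.

There are at most $(2m)^k/k!$ choices of $\tau$ with $|I|=k$, and
\[\sum_{k=0}^{t+1}\frac{(2m)^k}{k!}K_k^2\ \le\ (16m)^{t+1}\cD^{2t}\sum_{k\ge0}\frac{32^k}{k!}\ =\ O\big(4^t\cD^{3t+1}\big).\]
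It remains to note that $t^34^t=O(8^t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bertini's theorem in $\PP^{n+t}$ gives Assumption \ref{A} for generic $f$. The linear map $f\mapsto(h_1,\dots,h_s)$ is onto the space of $s$-tuples of forms of degree $D$. Apply Bertini's theorem to $\PP^{n-1}$ and to the smooth (possibly empty) quadric defined by $Q=x_1^2+\dots+x_n^2$. For generic $f$, each of the sequences $(h_1,\dots,h_s)$ and $(Q,h_1,\dots,h_s)$ then has independent gradients at its non-zero common zeros.

Suppose that Assumption \ref{B} fails at $\xi$ for such an $f$. The $\nabla h_i(\xi)$ are independent, so $\xi=\sum_i\mu_i\nabla h_i(\xi)$ for some $\mu\in\CC^s$. Euler's identity gives $Q(\xi)=D\sum_i\mu_ih_i(\xi)=0$. Since $\nabla Q(\xi)=2\xi$, the second sequence has dependent gradients at a non-zero common zero, a contradiction. This yields $\mathscr F$.

For $f\in\mathscr F$ with rational coefficients, a successful run of Algorithm~\ref{algo} is correct by Proposition~\ref{prop:correct}. The degree bound is \eqref{eq:deg}, and the cost follows from Lemmas \ref{lem:cost1} and \ref{lem:cost2}.
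\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BPR96} S.~Basu, R.~Pollack and M.-F.~Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM} 43 (1996).

\bibitem{BCRS96} E.~Becker, J.-P.~Cardinal, M.-F.~Roy and Z.~Szafraniec. Multivariate Bezoutians, Kronecker symbol and Eisenbud--Levine formula. In \emph{Algorithms in Algebraic Geometry and Applications}, Birkh\"auser, 1996.

\bibitem{Cor26} F.~Corniquel. Solving parametric polynomial systems using Generic Rational Univariate Representation. arXiv:2602.06817, 2026.

\bibitem{GS24} L.~Gaillard and M.~Safey El Din. Solving parameter-dependent semi-algebraic systems. In \emph{Proc. ISSAC 2024}. arXiv:2402.07782.

\bibitem{JPS10} G.~Jeronimo, D.~Perrucci and J.~Sabia. On sign conditions over real multivariate polynomials. \emph{Discrete Comput. Geom.} 44 (2010). arXiv:0801.0586.

\bibitem{LS21} H.~P.~Le and M.~Safey El Din. Faster one block quantifier elimination for regular polynomial systems of equations. In \emph{Proc. ISSAC 2021}.

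\bibitem{LS22} H.~P.~Le and M.~Safey El Din. Solving parametric systems of polynomial equations over the reals through Hermite matrices. \emph{J. Symbolic Comput.} 112 (2022).

\bibitem{Mil63} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{NR09} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.} 20 (2009).

\bibitem{PRS93} P.~Pedersen, M.-F.~Roy and A.~Szpirglas. Counting real zeros in the multivariate case. In \emph{Computational Algebraic Geometry}, Birkh\"auser, 1993.

\bibitem{Per11} D.~Perrucci. Linear solving for sign determination. \emph{Theoret. Comput. Sci.} 412 (2011). Numbering as in arXiv:0911.5707.

\bibitem{Ren92} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals. \emph{J. Symbolic Comput.} 13 (1992).

\bibitem{Rud68} W.~Rudin. A geometric criterion for algebraic varieties. \emph{J. Math. Mech.} 17 (1968).

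\bibitem{SS03} M.~Safey El Din and \'E.~Schost. Polar varieties and computation of one point in each connected component of a smooth real algebraic set. In \emph{Proc. ISSAC 2003}.

\bibitem{SS18} M.~Safey El Din and \'E.~Schost. Bit complexity for multi-homogeneous polynomial system solving. Application to polynomial minimization. \emph{J. Symbolic Comput.} 87 (2018). Numbering as in arXiv:1605.07433.

\bibitem{ST06} M.~Safey El Din and P.~Tr\'ebuchet. Strong bi-homogeneous B\'ezout theorem and its use in effective real algebraic geometry. arXiv:cs/0610051, 2006.

\bibitem{Sei54} A.~Seidenberg. A new decision method for elementary algebra. \emph{Ann. of Math.} 60 (1954).

\bibitem{Spa14} P.-J.~Spaenlehauer. On the complexity of computing critical points with Gr\"obner bases. \emph{SIAM J. Optim.} 24 (2014).

\bibitem{Wei98} V.~Weispfenning. A new approach to quantifier elimination for real algebra. In \emph{Quantifier Elimination and Cylindrical Algebraic Decomposition}, Springer, 1998.

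\end{thebibliography}
\end{document}
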